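\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathrm U}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\Sine}{\mathrm{Sine}_\beta}

\begin{document}

\title{Sine-kernel statistics for Randomised Horn Problems\\ of diverging rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomised Horn problem has closed solutions when one matrix has rank one, and then the new eigenvalues interlace the old ones. We determine how large the randomly rotated matrix must be for the local statistics to become those of the sine process. We treat sums of Hermitian matrices, products of positive definite matrices and products of unitary matrices, with a Haar unitary or Haar orthogonal rotation. Suppose that the unperturbed spectrum is deterministic and has a positive local density near the energy, on all small scales above the mean spacing. Suppose also that all but $o(n)$ of the eigenvalues $b_j$ of the perturbation (for products, of its logarithm) tend to zero. Then the limit is the sine process if and only if $\min_t\sum_j\min(1,|b_j-t|^2)\to\infty$. In particular, a perturbation of fixed strength and rank $o(n)$ suffices as soon as its rank diverges, however slowly. The proof maps the three problems to a single product of unitary matrices and identifies the limit through the loop equation characterisation of Bourgade and Huang.
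\end{abstract}

\section{Introduction and Main Results}\label{S1}

Horn~\cite{Horn} asked which spectra can occur for the sum of two Hermitian matrices with given spectra. The answer is a convex polytope~\cite{KT}. When the relative position of the two eigenbases is Haar distributed, the polytope carries a probability measure, whose study is the randomised Horn problem~\cite{Zuber}. Zhang, Kieburg and Forrester~\cite{ZKF} treated three versions side by side: sums on $\mathrm{Herm}(n)$, products on $\mathrm{Herm}_+(n)$ and products on $\U(n)$. In each version they obtained the joint density in closed form for a rank-$1$ perturbation, see also~\cite{FZ}, and they explained why their integrals cannot be carried out at general rank.

The rank-$1$ densities live on interlacing configurations. A perturbation of bounded rank therefore changes the number of eigenvalues in any interval by a bounded amount, and the result remembers the microscopic arrangement of the original spectrum. The statistics that arise have been studied in~\cite{AM,BGS,NV}. At the other extreme, Che and Landon~\cite{CL} proved sine-kernel statistics for sums in which both spectra have regular, non-degenerate limits. Their proof rests on the local laws of Bao, Erd\H os and Schnelli~\cite{BES}. It does not reach a perturbation of rank $o(n)$, whose limiting spectral law is a point mass.

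The transition between the two extremes is understood mainly for Gaussian perturbations. If their entries have variance $t/n$, sine-kernel statistics are known for $nt\ge n^\varepsilon$ in both symmetry classes~\cite{LSY}. In the complex case, and in a discrete analogue, determinantal formulas reach smaller perturbations~\cite{Joh,CNV,GP}. A perturbation with prescribed eigenvalues has no Gaussian component, and beyond special spectra it gives no determinantal process. We locate the transition for such perturbations in all three Horn problems.

Let $\ba=\mathrm{diag}(a_1,\dots,a_n)$ and $\bb=\mathrm{diag}(b_1,\dots,b_n)$ be real and deterministic, possibly depending on $n$. Let $U$ be Haar distributed on $\U(n)$, in which case $\beta=2$, or on $\mathrm O(n)$, in which case $\beta=1$. The real numbers $c_1,\dots,c_n$ and the functions $\varphi$ and $k$ are defined as follows.
\begin{enumerate}
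\item (Sum on $\mathrm{Herm}(n)$) The $c_j$ are the eigenvalues of $\ba+U\bb U^\dagger$. Here $\varphi(x)=x$ and $k(x)=1/x$.
\item (Product on $\mathrm{Herm}_+(n)$) The $e^{c_j}$ are the eigenvalues of $e^{\ba/2}Ue^{\bb}U^\dagger e^{\ba/2}$. Here $\varphi(x)=e^x$ and $k(x)=\frac12\coth(x/2)$.
\item (Product on $\U(n)$) The $e^{ic_j}$ are the eigenvalues of $e^{i\ba}Ue^{i\bb}U^\dagger$. Here $\varphi(x)=e^{ix}$ and $k(x)=\frac12\cot(x/2)$. Distances between angles are taken modulo $2\pi$, and $c_j$ is chosen within $\pi$ of the energy considered.
\end{enumerate}
The unperturbed spectrum and the size of the perturbation are described by
\begin{equation}
m_n(z)=\frac1n\sum_{j=1}^nk(a_j-z),\qquad
T_n=\min_{t\in\mathbb R}\sum_{j=1}^n\min(1,|b_j-t|^2).
\end{equation}
We write $\Sine$ for the bulk limit of the GOE ($\beta=1$) or the GUE ($\beta=2$), with density $1/\pi$. Point processes converge in distribution for the vague topology.

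\begin{theorem}[Threshold for Sine-Kernel Statistics]\label{main}
Consider any of the three cases, with $\beta\in\{1,2\}$, and fix $E\in\mathbb R$. Assume that
\begin{itemize}
\item[(i)] there is an $m_*$ with $\im m_*>0$ such that $m_n(z_n)\to m_*$ whenever $z_n\to E$ and $n\im z_n\to+\infty$;
\item[(ii)] $\sum_j\min(1,|b_j|^2)=o(n)$.
\end{itemize}
Then the points $n\,(\im m_*)(c_j-E)$ converge to $\Sine$ if and only if $T_n\to\infty$.
\end{theorem}

Thus the only obstruction is that the perturbation is a scalar, up to a part of bounded rank and a part of bounded Hilbert--Schmidt norm. No relation between $T_n$ and $n$ is required beyond (ii). For instance, rank $\log\log n$ is enough.

\begin{corollary}\label{cor}
Let $\varrho$ be a probability density that is positive and H\"older continuous near $E$, and rescale the $c_j-E$ by $\pi n\varrho(E)$. Suppose that $\bb$ has $r_n=o(n)$ non-zero entries, all bounded away from zero.
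\begin{enumerate}
\item[(a)] If the $a_j$ are the $(j-\frac12)/n$-quantiles of $\varrho$, the limit is $\Sine$ if and only if $r_n\to\infty$.
\item[(b)] If the $a_j$ are independent samples of $\varrho$, independent of $U$, the limit is $\Sine$ whenever $r_n\to\infty$.
\end{enumerate}
\end{corollary}

The sufficiency in Theorem~\ref{main} comes from a criterion in which the spectra need not be bounded or convergent. Put $\sn v=v$, $\sin v$, $\sinh v$ in the three cases, respectively.

\begin{theorem}[Criterion for General Spectra]\label{crit}
Let $\ba$, $\bb$ and $E$ depend arbitrarily on $n$. Let $\omega$, with $\im\omega>0$ and, in case 2, $\im\omega<\pi$, solve
\begin{equation}\label{sub}
\sum_{j=1}^n\frac1{m+k(b_j+\omega-E)}=0,\qquad m=m_n(\omega).
\end{equation}
Define
\begin{align*}
N&=4\sn^2(\im\omega)\sum_{j}|k(a_j-\omega)-m|^2,\\
\rho&=\frac1{n^2}\sum_j\big(k(a_j-\omega)-m\big)^2\sum_j\big(m+k(b_j+\omega-E)\big)^{-2}.
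\end{align*}
Assume that $N\to\infty$ and $\liminf|1-\rho|>0$. In case 2 assume also that $\liminf\im m>0$. Then the points $n\,(\im m)(c_j-E)$ converge to $\Sine$.
\end{theorem}

Equation~\eqref{sub} is the subordination equation of free convolution~\cite{Biane} at a real energy, and $\rho\ne1$ expresses its stability. We call $N$ the effective rank. In the regime of~\cite{CL} it is of order $n$, while in Theorem~\ref{main} it is of order $T_n$. The main difficulty is that every error must be small in terms of $N$ alone, since we cannot afford even a factor $\log n$.

In Section~\ref{S2} a M\"obius transformation turns each of the three problems into a product of two unitary matrices that are centred in a suitable sense. Section~\ref{S3} analyses this product, and Section~\ref{S4} deduces the results above.

The limit is identified by the theorem of Bourgade and Huang~\cite{BH} that the loop equations characterise $\Sine$. The plan of deriving those equations from equidistribution of the eigenvectors in a mesoscopic window is suggested in~\cite{BH}. It was carried out for polynomials of Wigner matrices by Guionnet, Huang and Wang~\cite{GHW}. We also use integration by parts on the group as in~\cite{PV}, the two-resolvent approach to eigenvectors of~\cite{CES}, and an eigenvalue transfer in the spirit of the mean-field reduction of~\cite{BEYY}. What is added here is the normal form, together with estimates for it that are uniform in the ratio $N/n$.

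We write $\tr=n^{-1}\Tr$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and norms of random variables are $\|\cdot\|_{L^p}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to large $n$. Their constants may depend on the lower limits in Theorem~\ref{crit}, on $m_*$ and on fixed parameters such as $p$, but not on $N$ or $n$.

\section{A Normal Form for the Three Horn Problems}\label{S2}

For $n=1$, the statement $c=E+t$ reads $\varphi(a-t)=\varphi(E-b)$. This equation is unaffected when the same M\"obius map is applied to both sides. For general $n$, the numbers $c_j-E$ are the zeros, with multiplicity, of
\begin{equation}\label{pencil}
t\mapsto\det\big(\varphi(\ba-t)-U\varphi(E-\bb)U^\dagger\big).
\end{equation}
The same freedom is available here. Indeed, for $\mu(x)=(px+q)/(p'x+q')$, the difference $\mu(A)-\mu(B)$ is a non-zero multiple of $(p'A+q')^{-1}(A-B)(p'B+q')^{-1}$. We use this freedom to centre both matrices.

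\subsection{Balanced Pairs}

For $0\le r<1$ put
\[
\alpha(w)=\frac{w+r}{1-rw},\qquad \tilde\alpha(y)=\frac{y-r}{1+ry},\qquad
\kappa=\frac{1-r^2}{1+r^2},\qquad \tau_0=\frac1{1+r^2}=\frac{1+\kappa}2 .
\]
Both $\alpha$ and $-\tilde\alpha$ map the unit circle onto the circle with centre $2r/(1-r^2)$ and radius $1/\kappa$. On that circle
\begin{equation}\label{circle}
|\alpha|^2=1+\frac{4r}{1-r^2}\re\alpha .
\end{equation}
Let $W$ and $Y_0$ be deterministic diagonal unitary matrices and let $Y=UY_0U^\dagger$. We call $(W,Y)$ \emph{balanced} if $\tr\alpha(W)=\tr\tilde\alpha(Y)=0$. In that case $\tr|\alpha(W)|^2=\tr|\tilde\alpha(Y)|^2=1$ by~\eqref{circle}. The exchange $(W,Y)\to(-Y,-W)$, followed by a change of basis, preserves balance and the spectrum of the product.

Set $M=(1-rW)^{-1}$ and $\tilde M=(1+rY)^{-1}$. For a matrix $g$, let $\langle g\rangle=\tr(g|M|^2)/\tau_0$. The identities
\begin{equation}\label{Mid}
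M=\tau_0(1+r\alpha(W)),\qquad WM=\tau_0(\alpha(W)-r),\qquad M+M^\dagger-1=(1-r^2)|M|^2
\end{equation}
give, for a balanced pair,
\begin{equation}\label{Mtr}
\tr M=\tr|M|^2=\tau_0,\qquad \|M\|\lesssim1/\kappa,\qquad \langle1\rangle=1,\qquad\langle W\rangle=0 .
\end{equation}
The last equality holds because $(1-r^2)W|M|^2=WM+rM^\dagger$. The corresponding facts for $\tilde M$ follow by the exchange.

\subsection{Reduction to a Balanced Pair}

\begin{lemma}[Normal Form]\label{normal}
Under the assumptions of Theorem~\ref{crit} there are an $r\in[0,1)$ and a M\"obius function $w(x)$ of $\varphi(x)$, unimodular for real $x$, with the following properties.
\begin{enumerate}
\item[(a)] The pair $W=w(\ba)$, $Y=Uw(E-\bb)^{-1}U^\dagger$ is balanced, with $n\kappa^2=N$ and $\tr\alpha(W)^2\,\tr\tilde\alpha(Y)^2=\rho$.
\item[(b)] We have $w'=-iwQ(w)$, where $Q(w)=Q_0+Q_1w+\overline{Q_1}w^{-1}$, $Q_0=2\im m/\kappa$ and $|Q_1|\lesssim Q_0$. Moreover $Q(w(x))>0$ for real $x$.
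\item[(c)] Wherever $w(\ba-t)$ is finite, the function $\det(1-w(\ba-t)Y)$ has the same zeros as~\eqref{pencil}, with the same multiplicities.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_0=0,\frac14,-\frac14$ in the three cases, so that $k'=e_0-k^2$. The function $k(x-\omega)$ is a M\"obius function of $\varphi(x)$. For real $x$ its values have positive imaginary part and lie on a circle with centre $i\sn'(v)/(2\sn v)$ and radius $1/(2\sn v)$, where $v=\im\omega$. Since $N>0$, the mean $m$ lies strictly inside this circle.

The ratio $2r/(1+r^2)$ of centre to radius for the circle~\eqref{circle} takes every value in $[0,1)$. Hence there are $r$ and $\lambda\ne0$, with $|\lambda|=\kappa/(2\sn v)$, for which the equation
\[
\alpha(w(x))=\frac{k(x-\omega)-m}{\lambda}
\]
defines a function $w$ that is unimodular on $\mathbb R$. Clearly $\tr\alpha(W)=0$, and $\tr|\alpha(W)|^2=1$ is equivalent to $N=n\kappa^2$. As $\tilde\alpha(1/w)=1/\alpha(w)$ and $k$ is odd, the eigenvalues of $\tilde\alpha(Y)$ are $-\lambda/(m+k(b_j+\omega-E))$. This proves (a), and (c) follows from the observation after~\eqref{pencil}.

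The function $A=\alpha(w(x))$ satisfies $A'=(e_0-m^2)/\lambda-2mA-\lambda A^2$. So $w'$ is a quadratic polynomial in $w$. It is tangent to the unit circle, and therefore has the form in (b) with $Q_0$ real. Transforming back gives
\[
A'=-i\tau_0\big[Q_0(A-r)(1+rA)+Q_1(A-r)^2+\overline{Q_1}(1+rA)^2\big].
\]
The imaginary parts of the linear coefficients yield $\kappa Q_0=2\im m$. The discriminants yield $4|Q_1|^2=Q_0^2+4e_0$. Thus $|Q_1|\lesssim Q_0$, where in case 2 we use $\liminf\im m>0$. Finally, $w'$ has no real zero, so $Q(w(x))$ has constant sign. The sign is positive because $\langle Q(W)\rangle=Q_0$.
\end{proof}

\section{The Balanced Horn Problem on $\U(n)$}\label{S3}

Throughout this section $(W,Y)$ is balanced, $N=n\kappa^2\to\infty$, and $\rho=\tr\alpha(W)^2\tr\tilde\alpha(Y)^2$ stays away from $1$. Note that $|\rho|\le1$. We put $L=n\kappa/2$ and write the eigenvalues of $WY$ as $e^{-ix_j/L}$ with $-\pi L<x_j\le\pi L$. Our aim is the following.

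\begin{proposition}\label{balanced}
The points $x_j$ converge to $\Sine$.
\end{proposition}

\subsection{Integration by Parts on the Group}

We use the Poincar\'e inequality
\begin{equation}\label{poincare}
\Var\Phi\lesssim n^{-1}\E|\nabla\Phi|^2
\end{equation}
for the Hilbert--Schmidt metric. We also use that a $1$-Lipschitz function deviates from its median by $O(n^{-1/2})$ in every $L^p$. Both hold on $\U(n)$ and $\mathrm{SO}(n)$, see~\cite[Ch.~5]{Meckes}. They apply on $\mathrm O(n)$ as well, since our functions do not change when a column of $U$ changes sign.

For $\beta=2$ let $D_H$ be the derivative in the direction $\delta U=HU$, extended complex-linearly in $H$, so that $D_HY=[H,Y]$. For $\beta=1$ we replace $H$ by $H-H^T$. With the matrix units $\mathsf e_{ij}$, invariance of the Haar measure gives
\begin{equation}\label{ibp}
\E\Big[\Phi\sum_{i,j}D_{\mathsf e_{ij}}F_{ij}+D_F\Phi\Big]=0
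\end{equation}
for a smooth matrix $F$ and a smooth scalar $\Phi$.

Let $X$ be a deterministic diagonal matrix for which $R=(1-XY)^{-1}$ exists for all $U$, and put $\tau=\tr R$. The variation $\delta Y=[H,Y]$ gives $\delta R=RXHYR-(R-1)HR$. We have
\[
\sum_{i,j}(A\mathsf e_{ij}B)_{ij}=\Tr A\,\Tr B,\qquad \sum_{i,j}(A\mathsf e_{ji}B)_{ij}=\Tr AB^T,
\]
and $(YR)^T=YR$ when $\beta=1$. So~\eqref{ibp} with $F=fR$ and deterministic $f$ becomes
\begin{equation}\label{SD}
\E[Z_f\Phi]=n^{-2}\,\E\big[D_{fR}\Phi+(2-\beta)J_f\Phi\big],
\end{equation}
where
\[
Z_f=\tau\tr f(R-1)-\tr(YR)\tr(fRX),\qquad J_f=\Tr f(R-1)(R^T-R).
\]
Rotating $X$ instead of $Y$ gives the same identity with $X$ and $Y$ interchanged and $R$ replaced by $YRY^\dagger$. In it, $f$ is diagonal in the eigenbasis of $Y$. We mark the corresponding quantities with a tilde.

\subsection{A Local Law in Terms of the Effective Rank}

\begin{proposition}\label{local}
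Fix $\varepsilon>0$ and $p<\infty$. Let $N^\varepsilon\le K\le N^{1/2}$ and $\eta=K/(n\kappa)$. Suppose that $X$ is diagonal, with $\|X\|\le1-\eta$ and $\|X-W\|\lesssim\eta$. Let $f$ and $g$ be deterministic diagonal matrices of norm $O(1)$. Then
\begin{align}
\|\tr g(R-M)\|_{L^p}&\lesssim \kappa/K,& \big\|\|R\|_2\big\|_{L^p}&\lesssim\sqrt K/\eta,\label{ll1}\\
|\E\tr g(R-M)|&\lesssim\kappa\,(K^{-2}+K/N),& |\E\tr gRf(R-1)|&\lesssim 1+N/K^3.\label{ll2}
\end{align}
\end{proposition}

The proof is a continuity argument that starts from a scalar matrix $X$. The number of steps in a net along the path need not be polynomial in $N$, so a union bound is not available. We use the Poincar\'e inequality in its place.

\subsubsection*{Step 1: The path and its linearised equations}

Note that $\eta/\kappa=K/N\to0$. For $0\le s\le1$ define $X_s$ by $\alpha(X_s)=s\,\alpha(X)$. The image of $\{|w|\le1-\eta\}$ under $\alpha$ is a disc containing $0=\alpha(-r)$. By convexity, $\|X_s\|\le1-\eta$.

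In Steps 1--3 we write $X$ for $X_s$ and put $M_X=(1-rX)^{-1}=\tau_0(1+r\alpha(X))$. At $s=1$ the entries of $\alpha(X)-\alpha(W)$ are $O(\eta|M|^2)$. Hence, uniformly in $s$,
\[
\tr|M_X|^2\lesssim1,\qquad \tr\alpha(X)=O(\eta),\qquad \tr\alpha(X)^2=s^2\tr\alpha(W)^2+O(K/N).
\]
Also $|1-s^2\rho|\ge|1-\rho|/2$, because $|\rho|\le1$.

Let $\theta=(1-r)/2\asymp\kappa$, and let $\tilde g=Ug_1U^\dagger$ with another bounded deterministic diagonal matrix $g_1$. Consider the two families
\[
h=h_0(\theta XM_X)^l,\quad h_0\in\{1,X,g\},\qquad\text{and}\qquad
h=h_0(\theta Y\tilde M)^l,\quad h_0\in\{1,Y,\tilde g\},
\]
indexed by $h_0$ and $l\ge0$. In both, $\|h\|\lesssim2^{-l}$. Put $\xi_h=\kappa^{-1}\tr h(R-M_X)$ for the first family and $\tilde\xi_h=\kappa^{-1}\tr h(R-\tilde M)$ for the second. Let $\Lambda$ be the $\ell^2$ norm of the vector $\boldsymbol\xi$ of all these numbers. Then $\tau=\tau_0+\kappa\xi_1+O(\eta)$, and
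\[
d:=\kappa^{-1}\tr(Y-r)R=\tilde\xi_Y-r\tilde\xi_1,\qquad
\tilde d:=\kappa^{-1}\tr(X+r)R=\xi_X+r\xi_1+O(K/N).
\]
Using $M_X=1+rXM_X$ and $\tilde M=1-rY\tilde M$, we find
\begin{equation}\label{system}
\begin{split}
z_h:=\kappa^{-1}Z_{hM_X}&=\tau\xi_h-d\,\big[\tr(hXM_X^2)+(\kappa/\theta)\,\xi_{\theta XM_Xh}\big],\\
\tilde z_h:=\kappa^{-1}\tilde Z_{h\tilde M}&=\tau\tilde\xi_h-\tilde d\,\big[\tr(hY\tilde M^2)+(\kappa/\theta)\,\tilde\xi_{\theta Y\tilde Mh}\big].
\end{split}
\end{equation}
Up to an error $O(\Lambda^2+K/N)$ in $\ell^2$, these equations read
\[
\tau_0\xi_h=z_h+d\tr(hXM_X^2),\qquad \tau_0\tilde\xi_h=\tilde z_h+\tilde d\tr(hY\tilde M^2).
\]
Take the combinations $h=X+r$ and $h=Y-r$. By~\eqref{Mid} and its analogues, they give, with the same error,
\[
\tilde d-s^2\tr\alpha(W)^2\,d=(z_X+rz_1)/\tau_0,\qquad
d-\tr\tilde\alpha(Y)^2\,\tilde d=(\tilde z_Y-r\tilde z_1)/\tau_0 .
\]
The determinant of this system is $1-s^2\rho$. We solve for $d$ and $\tilde d$ and substitute back. With $\mathbf z$ the vector of all $z_h$ and $\tilde z_h$, the result is
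\begin{equation}\label{linear}
\boldsymbol\xi=\mathcal L\mathbf z+O(\Lambda^2+K/N),
\end{equation}
where $\mathcal L$ is a deterministic linear map of norm $O(1)$ on $\ell^2$.

\subsubsection*{Step 2: Moments of the error terms}

We have $\|R\|\le1/\eta$ and $R+R^\dagger-1=R^\dagger(1-Y^\dagger X^\dagger XY)R\ge\eta R^\dagger R$. Since $2\tau_0-1=\kappa$, it follows that
\begin{equation}\label{ward}
\|R\|_2^2\lesssim(1+\Lambda)K/\eta^2.
\end{equation}
For $h$ in either family, $|\nabla\tr hR|\lesssim n^{-1}\|h\|\,\|R\|\,\|R\|_2$. Therefore
\begin{equation}\label{grad}
|\nabla\xi_h|,\ |\nabla\tilde\xi_h|,\ \|h\|\,|\nabla\Lambda|\ \lesssim\ \|h\|\,n\kappa K^{-3/2}\sqrt{1+\Lambda}.
\end{equation}

Let $\chi$ be a smooth function of $\Lambda$ with values in $[0,1]$, equal to $1$ for $\Lambda\le1/2$ and to $0$ for $\Lambda\ge1$. Apply~\eqref{SD} with $f=hM_X$ and $\Phi=\chi^{2p}z_h^{p-1}\bar z_h^{\,p}$, where $p\ge1$ is an integer. On $\{\Lambda\le1\}$ we have $\|fR\|_2\lesssim2^{-l}nK^{-1/2}$. Moreover, $z_h$ is a polynomial in finitely many entries of $\boldsymbol\xi$, with bounded coefficients. Thus
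\[
n^{-2}\big(|D_{fR}z_h|+|D_{fR}\bar z_h|+|D_{fR}\chi|\big)\lesssim2^{-l}\kappa K^{-2},\qquad n^{-2}|J_f|\lesssim2^{-l}\kappa K^{-1},
\]
and so
\[
\E|\chi z_h|^{2p}\lesssim2^{-l}\big(K^{-2}\E|\chi z_h|^{2p-2}+K^{-1}\E|\chi z_h|^{2p-1}\big).
\]
H\"older's inequality gives $\|\chi z_h\|_{L^{2p}}\lesssim2^{-l/2}/K$. The same argument applies to $\tilde z_h$. We sum over the families and use~\eqref{linear} and $K/N\le1/K$. For a sufficiently small constant $c>0$ this yields
\begin{equation}\label{cutoff}
\big\|\Lambda\,\mathbf 1_{\Lambda\le c}\big\|_{L^p}\lesssim1/K\qquad\text{for every }p.
\end{equation}

\subsubsection*{Step 3: Removal of the cutoff}

By~\eqref{cutoff}, $\mathbb P(c/2\le\Lambda\le c)\lesssim N^{-D}$ for every $D$, uniformly in $s$. Let $\psi$ be the continuous function of $\Lambda$ that equals $1$ below $c/2$, equals $0$ above $c$ and is linear in between. By~\eqref{poincare} and~\eqref{grad},
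\[
\E\psi\,(1-\E\psi)=\Var\psi+\E\psi(1-\psi)\lesssim N^{1-D}.
\]
Hence $\E\psi$ is always within $O(N^{1-D})$ of $0$ or of $1$. It is also continuous in $s$.

At $s=0$ we have $X=-r$, $M_X=\tau_0$ and $R=\tilde M$. Then $\tilde\xi_h=0$ and $\E\xi_h=0$, and~\eqref{poincare} gives $\Var\xi_h\lesssim\|h\|^2/(n\kappa)^2$. So $\E\psi\to1$ at $s=0$. By continuity, $\mathbb P(\Lambda>c)\lesssim N^{1-D}$ at $s=1$.

By~\eqref{grad}, $\sqrt{1+\Lambda}$ is Lipschitz with constant $O(\sqrt{nN})$, and its median is bounded. Thus $\|\Lambda\|_{L^p}\lesssim N$ for every $p$. Together with~\eqref{cutoff} this gives $\|\Lambda\|_{L^p}\lesssim1/K$ at $s=1$. There $\tr g(M_X-M)=O(\eta)$, so~\eqref{ll1} follows. We have also proved $\|\tr\tilde g(R-\tilde M)\|_{L^p}\lesssim\kappa/K$.

\subsubsection*{Step 4: Expectations}

We may assume $\|f\|\le1$. For $|\zeta|\le\eta/2$, the matrix $(1+\zeta f)X$ satisfies the hypotheses with $\eta/2$ in place of $\eta$. The derivative of its resolvent at $\zeta=0$ is $Rf(R-1)$. Cauchy's formula and Step 3 give
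\begin{equation}\label{two}
\|\tr gRf(R-1)\|_{L^p}+\|\tr\tilde gRf(R-1)\|_{L^p}\lesssim\frac{\kappa}{K\eta}=\frac N{K^2}.
\end{equation}

Now take expectations in~\eqref{linear}. For $\beta=2$, equation~\eqref{SD} gives $\E\mathbf z=0$, and the first bound in~\eqref{ll2} follows.

For $\beta=1$ we must estimate $J$ and $\tilde J$. Since $R^T=X^{-1}RX$, the term $J_{hM_X}$ is a sum of two traces covered by~\eqref{two}. Its mean is $O(2^{-l}nN/(\kappa K^2))=O(2^{-l}n^2\kappa/K^2)$. With $f_1=h\tilde M$ we have
\[
\tilde J_{f_1}=\Tr f_1YRX(R-1)-\Tr f_1R(R-1)+\Tr f_1YRX .
\]
The first two terms are again covered by~\eqref{two}. By Cauchy--Schwarz, the last has mean
\[
O\big(2^{-l}n\sqrt{N/K}\big)=O\big(2^{-l}n^2\kappa(K^{-2}+K/N)\big).
\]
Hence $\|\E\mathbf z\|\lesssim K^{-2}+K/N$, and the first bound in~\eqref{ll2} follows here too. In both cases, Cauchy's formula applied to this bound gives the second one. This proves Proposition~\ref{local}.\qed

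\subsection{Equidistribution of the Eigenvectors}

From now on $X=zW$ with $|z|\neq1$, so that $R=R(z)=(1-zWY)^{-1}$ is normal. Since $zYR=W^\dagger(R-1)$, for any matrix $F$ we have
\begin{equation}\label{ZM}
Z_{MF}=\tau\tr F(R-M)-\delta\tr(WMFR),\qquad \delta=\tr(W^\dagger-r)(R-M).
\end{equation}
Put $K_0=N^{2/5}$, $\eta_0=K_0/(n\kappa)$ and $z_0=1-\eta_0$. Let $\Pi$ be the spectral projection of $WY$ onto the eigenvalues within distance $\eta_0$ of $1$.

\begin{lemma}\label{que}
If $f$ is deterministic and diagonal, with $\|f\|\lesssim1$ and $\langle f\rangle=0$, then $\E\|\Pi f\Pi\|_2^2\lesssim N^{-1/10}$.
\end{lemma}

\begin{proof}
Take $z=z_0$, and write $K=K_0$ and $\eta=\eta_0$. The matrix $P=R+R^\dagger-1=(1-z^2)|R|^2$ satisfies $P\gtrsim\Pi/\eta$. It is therefore enough to bound the mean of
\[
\mathcal Q=\eta^2\Tr(PfPf^\dagger)=(K^2/N)\tr(PfPf^\dagger).
\]
Write the first $P$ as $R+(R^\dagger-1)$ and the second as $(R-1)+R^\dagger$. The terms without a mixed pair $R,R^\dagger$ have mean $O(1)$ by Proposition~\ref{local}. What remains is $S(f)+S(f^\dagger)$, where $S(f)=\tr(f^\dagger R^\dagger fR)$.

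Let $F=f^\dagger R^\dagger f$ and apply~\eqref{ibp} to $MFR$ with $\Phi=1$. Under $\delta Y=[H,Y]$ we have $\delta R^\dagger=R^\dagger H(R^\dagger-1)-R^\dagger Y^\dagger HX^\dagger R^\dagger$. With~\eqref{ZM} this gives
\begin{equation}\label{Seq}
\begin{split}
\tau_0\,\E S(f)=\E\Big[&\tau\tr(MF)-(\tau-\tau_0)S(f)+\frac\delta\kappa\tr(\kappa WMFR)\\
&+\tr(Mf^\dagger R^\dagger)\tr\big((R^\dagger-1)fR\big)\\
&-\tr(Mf^\dagger R^\dagger Y^\dagger)\tr(X^\dagger R^\dagger fR)+(2-\beta)\mathcal J\Big],
\end{split}
\end{equation}
where $\mathcal J$ collects the terms with a transpose. The first term has mean $O(1)$.

Each of the next four terms is a product $\vartheta\,\Xi$. Its first factor $\vartheta$ has the form $\kappa^{-1}\tr g(R-M)$ with bounded diagonal $g$, or is the complex conjugate of such an expression. For the last two terms this uses $\langle f\rangle=0$ and $W^\dagger(M-1)=rM$. By Proposition~\ref{local}, $\|\vartheta\|_{L^2}\lesssim1/K$ and $|\E\vartheta|\lesssim K/N$.

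The second factor $\Xi$ is a normalised trace of two resolvents and bounded matrices. So $\E|\Xi|\lesssim N/K$ and $|\nabla\Xi|\lesssim n^{-1}\|R\|^2\|R\|_2$, whence $\Var\Xi\lesssim N^3/K^5$. Splitting off the covariance, we obtain
\[
|\E\,\vartheta\,\Xi|\lesssim1+N^{3/2}K^{-7/2}.
\]

Finally, $n^2\mathcal J$ is a signed sum of the three traces
\[
J_{MF},\qquad \Tr Mf^\dagger R^\dagger\big((R^\dagger-1)fR\big)^T,\qquad \Tr Mf^\dagger R^\dagger Y^\dagger(X^\dagger R^\dagger fR)^T .
\]
Since $R-1=RXY$, each of them is $O(\kappa^{-1}\|R\|_2\|R^\dagger fR\|_2)$. Moreover $\|R^\dagger fR\|_2^2\asymp\eta^{-4}\mathcal Q$, and the same holds with $f^\dagger$. Therefore $(K^2/N)\,\E|\mathcal J|\lesssim(\E\mathcal Q/K)^{1/2}$.

Altogether,
\[
\E\mathcal Q\lesssim K^2/N+N^{1/2}K^{-3/2}+(\E\mathcal Q/K)^{1/2},
\]
which gives the claim for $K=N^{2/5}$.
\end{proof}

We now pass to the scale of the mean spacing. Call a random variable \emph{tame} if its $L^p$ norm is $O(N^\varepsilon)$ for all $p$ and $\varepsilon>0$. Call it \emph{negligible} if, in addition, its $L^1$ norm is $O(N^{-c})$ for some $c>0$. By Cauchy--Schwarz, a negligible variable times a tame one is negligible. We write $\approx$ when the difference is negligible.

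\begin{lemma}\label{micro}
Fix $\zeta,\zeta'\notin\mathbb R$ and let $R=R(e^{i\zeta/L})$ and $R'=R(e^{i\zeta'/L})$. Let $f$ be as in Lemma~\ref{que}, and let $g$ be bounded, deterministic and diagonal. Then $\|R\|\lesssim L$, the variables $\|R\|_2/L$ and $u=(\tau-\tau_0)/\kappa$ are tame, and
\begin{equation}\label{mic}
L^{-2}\|RfR'\|_1\approx0,\qquad \kappa^{-1}\tr g(R-M)\approx\langle g\rangle u .
\end{equation}
\end{lemma}

\begin{proof}
Put $z=e^{i\zeta/L}$, $z_K=1-K/(n\kappa)$ and $R_K=R(z_K)$. The bound on $\|R\|$ is immediate. On the unit circle $|1-z_Kv|\lesssim K|1-zv|$, so $\|R\|_2\lesssim K\|R_K\|_2$. Also
\begin{equation}\label{resid}
R-R_K=(z-z_K)R\,WY\,R_K .
\end{equation}
Take $K=N^\varepsilon$ with $\varepsilon$ arbitrarily small. Then~\eqref{ll1} shows that $\|R\|_2/L$ and $\kappa^{-1}\tr g(R-M)$ are tame.

Outside the range of $\Pi$, the resolvent $R$ is dominated by a constant times $|R(z_0)|$. Hence
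\[
\|RfR'\|_1\lesssim\|\Pi f\Pi\|\,\|R\|_2\|R'\|_2+\|R(z_0)\|_2\big(\|R\|_2+\|R'\|_2\big).
\]
By~\eqref{ll1}, $\|R(z_0)\|_2$ is of order $LN^{-1/5}$ in every $L^p$. So Lemma~\ref{que} gives $\E\|RfR'\|_1\lesssim L^2N^{-1/20+\varepsilon}$. The same argument bounds $\E\|R_KfR\|_1$ for $K=N^{1/40}$. With this $K$, equations~\eqref{ll1} and~\eqref{resid} yield
\[
\kappa^{-1}\E|\tr f(R-M)|\lesssim K^{-1}+KN^{-1/20+\varepsilon}.
\]
Choosing $f=g-\langle g\rangle$ completes the proof.
\end{proof}

\subsection{Loop Equations and Proof of Proposition~\ref{balanced}}

For a function $s$ on $\mathbb C\setminus\mathbb R$ and non-real points $\zeta,\zeta_1,\dots,\zeta_q$ with $q\ge0$, define
\begin{equation}\label{loop}
\begin{split}
\mathcal E(s)={}&\Big(s(\zeta)^2+1+\big(\tfrac2\beta-1\big)s'(\zeta)\Big)\prod_{l=1}^qs(\zeta_l)\\
&+\frac2\beta\sum_{l=1}^q\partial_{\zeta_l}\frac{s(\zeta)-s(\zeta_l)}{\zeta-\zeta_l}\prod_{l'\ne l}s(\zeta_{l'}).
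\end{split}
\end{equation}
We use the following case of~\cite[Theorem 1.5]{BH}.

\begin{theorem}[Bourgade and Huang]\label{BH}
Let $\beta\in\{1,2\}$. Let $\{y_j\}$ be a random locally finite configuration on $\mathbb R$, possibly with multiplicities, such that $\sum_j(1+y_j^2)^{-1}<\infty$. With a random real number $c$, put
\[
s(\zeta)=c+\sum_j\Big(\frac1{y_j-\zeta}-\frac{y_j}{1+y_j^2}\Big).
\]
Suppose that $s(\zeta)$ has finite moments of all orders, and that $\E\,\mathcal E(s)=0$ for all $q\ge0$ and all non-real $\zeta,\zeta_1,\dots,\zeta_q$. Then $\{y_j\}$ has the law of $\Sine$.
\end{theorem}

\subsubsection*{Step 1: Choice of the vector field}

Put $\gamma=\kappa\langle|M|\rangle=(1-r^2)\tr|M|^3$, which is $O(1)$ by~\eqref{Mtr}. We claim that $\gamma\gtrsim1$, possibly after exchanging $W$ and $Y$. For $r\le1/2$ this is clear. For $r>1/2$, equation~\eqref{circle} gives
\[
|1+\tr\alpha(W)^2|=\frac{1-r^2}{2r}\,\big|\tr\alpha(W)|\alpha(W)|^2\big|\lesssim\gamma .
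\]
The claim follows, since $|1-\rho|\le|1+\tr\alpha(W)^2|+|1+\tr\tilde\alpha(Y)^2|$. We will use~\eqref{SD} with $f=|M|=hM$, where $h$ is diagonal and unitary. The matrix $\kappa f-\gamma$ is bounded, and $\langle\kappa f-\gamma\rangle=0$.

\subsubsection*{Step 2: Evaluation of the terms}

Let
\[
s_n(\zeta)=\frac1{2L}\sum_j\cot\frac{x_j-\zeta}{2L}=\frac iL\Big(\Tr R(e^{i\zeta/L})-\frac n2\Big).
\]
This is a Nevanlinna function whose representing measure counts the points $x_j+2\pi L\mathbb Z$. In the notation of Lemma~\ref{micro}, $u=-(1+is_n(\zeta))/2$, so $s_n(\zeta)$ is tame.

By~\eqref{mic} and $\langle W\rangle=0$ we have $\delta/\kappa\approx-ru$. Hence~\eqref{ZM} gives
\[
\kappa^{-1}Z_f\approx(\tau_0+\kappa u)\langle h\rangle u+ru\big(\tr(hWM^2)+\kappa\langle hWM\rangle u\big).
\]
The coefficient of $u^2$ is $\kappa\langle hM\rangle=\gamma$. The coefficient of $u$ is $\tr hM(M+M^\dagger-1)$, which also equals $\gamma$ by~\eqref{Mid}. Thus
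\begin{equation}\label{t1}
\kappa^{-1}Z_f\approx\gamma u(u+1)=-\frac\gamma4\big(s_n(\zeta)^2+1\big).
\end{equation}

Next let $S=R'(R'-1)$. For $\beta=2$ one computes $D_H\Tr R'=\Tr H(W^\dagger SW-S)$. For $\beta=1$ we have $W^\dagger SW=S^T$, so the result is doubled. Therefore
\[
D_{fR}\Tr R'=\frac2\beta\big(\Tr fRW^\dagger SW-\Tr fRS\big).
\]
Apply~\eqref{mic} to $W^\dagger$ and to $\kappa f-\gamma$. After multiplication by $\kappa L^{-3}$, the first trace is negligible, and in the second we may replace $\kappa f$ by $\gamma$. The eigenvalues of $R$ are $-iL/(x_j-\zeta)+O(1)$, so
\[
L^{-3}\Tr RS\approx i\sum_j\frac1{(x_j-\zeta)(x_j-\zeta')^2}\approx i\,\partial_{\zeta'}\frac{s_n(\zeta)-s_n(\zeta')}{\zeta-\zeta'} .
\]
In the last step the periodic copies of the $x_j$ contribute only $O(n/L^3)$. Since $L=n\kappa/2$, we arrive at
\begin{equation}\label{t2}
\kappa^{-1}n^{-2}D_{fR}\,s_n(\zeta')\approx\frac\gamma4\cdot\frac2\beta\,\partial_{\zeta'}\frac{s_n(\zeta)-s_n(\zeta')}{\zeta-\zeta'} .
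\end{equation}

For $\beta=1$ we have $J_f=\Tr f(R-1)W^\dagger RW-\Tr fR(R-1)$. The same argument, together with $\Tr R(R-1)=-L^2s_n'(\zeta)$, gives
\begin{equation}\label{t3}
\kappa^{-1}n^{-2}J_f\approx\frac\gamma4\,s_n'(\zeta).
\end{equation}
Insert~\eqref{t1}--\eqref{t3} into~\eqref{SD} with $\Phi=\prod_ls_n(\zeta_l)$. As $\gamma\gtrsim1$, we obtain $\E\,\mathcal E(s_n)\to0$.

\subsubsection*{Step 3: Limit $n\to\infty$}

We first bound the moments, as in~\cite{BMP}. Take $p-2$ of the $\zeta_l$ equal to $\zeta$ and $p$ of them equal to $\bar\zeta$. With $y=|\im\zeta|$, we have $|s_n'(\zeta)|\le|s_n(\zeta)|/y$, and the differentiated quotients in~\eqref{loop} are bounded by $|s_n(\zeta)|/y^2$. Hence
\[
\E|s_n(\zeta)|^{2p}\lesssim(1+y^{-2})\,\E|s_n(\zeta)|^{2p-2}+y^{-1}\E|s_n(\zeta)|^{2p-1}+o(1).
\]
All moments of $s_n(\zeta)$ are therefore bounded as $n\to\infty$, with a bound independent of $\zeta$ for $y\ge1$.

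In particular the Nevanlinna functions $s_n$ are tight for locally uniform convergence. Let $s$ be a limit in distribution along a subsequence. Its representing measure is the vague limit of the counting measures, and so is itself a counting measure. The uniform bound on $\E|s(iy)|$ excludes a linear term. Uniform integrability gives $\E\,\mathcal E(s)=0$. By Theorem~\ref{BH} the limiting configuration is $\Sine$. This proves Proposition~\ref{balanced}.\qed

\section{Return to the Three Horn Problems}\label{S4}

In the balanced problem the spectral parameter rotates $W$ rigidly. In the original problem it moves the eigenvalues of $W$ with the varying speed $Q$ of Lemma~\ref{normal}. By Lemma~\ref{que}, the eigenvectors near the energy feel only the average speed $Q_0$.

\subsection{Proof of Theorem~\ref{crit}}

Take the balanced pair of Lemma~\ref{normal}, and note that $LQ_0=n\im m$. The matrix $f=Q(W)/Q_0-1$ is bounded, and $\langle f\rangle=0$. Fix $B>0$. For complex $|\zeta|\le B$ and $z=e^{i\zeta/L}$, the differential equation for $w$ gives
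\[
w\Big(\ba-\frac\zeta{LQ_0}\Big)=(1+\Delta)\,zW,\qquad \Delta=\frac{i\zeta}Lf+O(L^{-2}),
\]
with $\Delta$ holomorphic in $\zeta$. For $0\le\theta\le1$ consider
\[
G_\theta(\zeta)=\det\big(1-(1+\theta\Delta)zWY\big)=\det\big(1-\theta\Delta(R-1)\big)\det(1-zWY).
\]
In $|\zeta|\le B$, the zeros of $G_0$ are the $x_j$ and the zeros of $G_1$ are the points $n(\im m)(c_j-E)$.

Fix $d>0$ and suppose that $\zeta$ has distance at least $d$ from all $x_j$. Then $\|R\|\lesssim L/d$ and $\|R(1-\Pi)\|\lesssim L/K_0$. Uniformly in such $\zeta$,
\[
\big\|(\Delta(R-1))^2\big\|\le C_{B,d}\big(\|\Pi f\Pi\|+K_0^{-1}+L^{-1}\big).
\]
By Lemma~\ref{que} the right side tends to zero in probability. When it is less than $1$, no $G_\theta$ vanishes at these points. By the argument principle, $G_0$ and $G_1$ then have equally many zeros in each component of the $d$-neighbourhood of $\{x_j\}$ that is contained in $|\zeta|<B$.

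By Proposition~\ref{balanced}, the number of $x_j$ in $[-B-1,B+1]$ is tight. Hence the diameters of these components tend to zero in probability as $n\to\infty$ and then $d\to0$. Since $B$ is arbitrary, the two point processes have the same limit.\qed

\subsection{Small Perturbations and Proof of Theorem~\ref{main}}

\begin{lemma}\label{exist}
Assume (i) and (ii) of Theorem~\ref{main}, and let $T_n\to\infty$ and $E_n\to E$. For large $n$, equation~\eqref{sub} at the energy $E_n$ has a solution with $m\to m_*$, $N\asymp T_n$ and $\rho\to0$.
\end{lemma}

\begin{proof}
By (ii), a minimiser $t$ in the definition of $T_n$ tends to zero. Subtracting it from $\bb$ and from $E_n$ leaves~\eqref{sub} unchanged. So we may assume that it equals zero. Put $\varepsilon=T_n/n\to0$ and $\psi(x,\mu)=1/(\mu+k(x))$. For $\mu$ near $m_*$ and $x$ in a fixed strip around $\mathbb R$,
\[
|\psi|\lesssim\min(1,|x|),\qquad \partial_x\psi=1+O(\min(1,|x|)),\qquad \partial_\mu\psi=-\psi^2 .
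\]
For real $x$ we also have $-\im\psi\asymp\min(1,|x|^2)$. The function $\Psi(v,\mu)=\tr\psi(\bb+v,\mu)$ therefore satisfies, for $|v|\lesssim\sqrt\varepsilon$,
\[
\Psi(0,\mu)=O(\sqrt\varepsilon),\qquad\partial_v\Psi=1+O(\sqrt\varepsilon),\qquad\partial_\mu\Psi=O(\varepsilon).
\]
By Rouch\'e's theorem, $\Psi(\cdot,m_*)$ has a zero $v_0=O(\sqrt\varepsilon)$. Moreover
\[
\im v_0\asymp-\im\Psi(\re v_0,m_*)\asymp\tr\min(1,|\bb+\re v_0|^2)\asymp\varepsilon,
\]
where the lower bound uses the minimality in the definition of $T_n$.

On the disc $|v-v_0|\le\im v_0/2$, assumption (i) gives $m_n(E_n+v)\to m_*$ uniformly. Hence $\Psi(v,m_n(E_n+v))=v-v_0+o(\varepsilon)$ there. Rouch\'e's theorem provides a solution $\omega=E_n+v_0+o(\varepsilon)$ of~\eqref{sub}, and Cauchy's estimate gives $m_n'(\omega)=o(1/\varepsilon)$.

The centre and radius of the circle in the proof of Lemma~\ref{normal}, and the equation $k'=e_0-k^2$, now give
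\begin{align*}
\tr|k(\ba-\omega)-m|^2&=(1+o(1))\frac{\im m_*}{\im\omega},\\
\tr(k(\ba-\omega)-m)^2&=m_n'(\omega)+e_0-m^2=o(1/\varepsilon).
\end{align*}
Thus $N=(4+o(1))\,n\im\omega\,\im m_*\asymp T_n$. The construction in Lemma~\ref{normal}(a) does not use the condition on $\rho$. It shows that $|\rho|\le|\tr\alpha(W)^2|$, which is the modulus of the ratio of the two traces above. So $\rho\to0$.
\end{proof}

Lemma~\ref{exist} and Theorem~\ref{crit} prove that $T_n\to\infty$ is sufficient. The converse takes two more steps.

\subsubsection*{Step 1: A bound on the number variance}

Assume the hypotheses of Lemma~\ref{exist} for two energies $E_1<E_2$ that both tend to $E$. We claim that
\begin{equation}\label{numvar}
\Var\#\{j:c_j\in[E_1,E_2]\}\lesssim T_n .
\end{equation}
For a unitary matrix $V$ put $\Theta(V)=\im\Tr\log(1-V)$. An eigenvalue $e^{i\theta}$ with $0<\theta<2\pi$ contributes $(\theta-\pi)/2$, and by convention an eigenvalue $1$ contributes $0$.

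Take the balanced pair at either energy, and $R=R(z_0)$. For $|v|=1$,
\[
\im\log(1-v)=\im\log(1-z_0v)-\im\frac{\eta_0v}{1-z_0v}+O\Big(\frac{\eta_0^2}{|1-z_0v|^2}\Big).
\]
Sum this over the eigenvalues of $WY$. The first sum has gradient $O(\|R\|_2)$, so its variance is $O(N/K_0)$. The second equals $(\eta_0n/z_0)\im\tau$, which is $O(1)$ in $L^2$. The third is $O(K_0)$ in $L^2$, and it also bounds the multiplicity of the eigenvalue $1$. Hence $\Var\Theta(WY)\lesssim N\asymp T_n$.

Let $w$ and $Y$ belong to $E_1$, and put $V(t)=w(\ba-t)Y$ for $0\le t\le t_1=E_2-E_1$. Since $Q>0$, the eigenphases of $V(t)$ increase strictly. Their total increase is deterministic, and they pass through zero exactly at the points $c_j-E_1$. So the number of $c_j$ in $[E_1,E_2]$, with weight $\frac12$ at the endpoints, equals $(\Theta(V(0))-\Theta(V(t_1)))/\pi$ plus a deterministic constant.

The matrix $V(t_1)$ is formed from $\ba$ and $E_2-\bb$ with the function $w(\cdot-t_1)$. This function and the one that Lemma~\ref{normal} assigns to $E_2$ have the same orientation, so they differ by an automorphism of the unit disc. Join this automorphism to the identity by a path. Along the path, the multiplicity of the eigenvalue $1$ is constant by~\eqref{pencil}, and the determinant is deterministic. Hence $\Theta$ changes by a deterministic amount. The variance bound for the two balanced pairs now gives~\eqref{numvar}.

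\subsubsection*{Step 2: Bounded $T_n$}

Suppose that $T_n$ is bounded along a subsequence, and that the points converge to $\Sine$. The number variance of $\Sine$ is unbounded~\cite{CLeb}, and the variance is lower semicontinuous under convergence in distribution. We can therefore choose $y_n\to\infty$ with $y_n=o(n)$ so slowly that
\[
\sigma_n^2=\Var\#\{j:c_j\in[E,E+y_n/n]\}\to\infty .
\]
Choose integers $q_n\to\infty$ with $q_n=o(\sigma_n)$, and replace $q_n$ entries of $\bb$ by $1$. The new matrix satisfies (ii), and its value of $T_n$ is of order $q_n$. By~\eqref{numvar}, its number variance in this interval is $O(q_n)$.

Each replacement is a rank-$1$ perturbation. By interlacing, it changes the number of points in the interval by at most one. So $\sigma_n\lesssim q_n$, which is a contradiction. This completes the proof of Theorem~\ref{main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
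Here (ii) holds and $T_n\asymp r_n$. The function $m_\varrho(z)=\int k(x-z)\varrho(x)\,dx$ has a limit $m_*$ as $z\to E$ from the upper half-plane, with $\im m_*=\pi\varrho(E)$. For the quantiles, summation by parts gives $m_n(z)-m_\varrho(z)=O(1/(n\im z))$. So (i) holds, and (a) follows.

For independent samples, $\E|m_n(z)-m_\varrho(z)|^2\lesssim1/(n\im z)$ near $E$. The proof of Lemma~\ref{exist} uses (i) only on one deterministic disc, whose radius and height are of order $T_n/n$. By Cauchy's formula, $m_n\to m_*$ uniformly on that disc in probability. We pass to almost surely convergent subsequences, condition on $\ba$ and apply Theorem~\ref{crit}. This gives (b).
\end{proof}

\section{Conclusion}\label{S5}

The closed rank-$1$ solutions of~\cite{ZKF} belong to the regime of bounded $T_n$. For a locally regular deterministic spectrum and a perturbation that is small in the sense of (ii), we have shown that this is exactly the regime in which sine-kernel statistics fail. The threshold is the same on $\mathrm{Herm}(n)$, $\mathrm{Herm}_+(n)$ and $\U(n)$, and the same for real and complex rotations. The normal form explains this agreement: at a fixed energy the three problems coincide, and they differ only in whether the energy acts by a parabolic, a hyperbolic or an elliptic flow.

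Several questions remain. We obtain no rate of convergence, since Theorem~\ref{BH} is qualitative. Theorem~\ref{crit} also excludes energies at which $\rho\to1$, such as those approaching an edge or a cusp. We expect that the single condition $N|1-\rho|\to\infty$ is sufficient there, but the estimates above do not prove it. Finally, the rank-$1$ transition densities make sense for every Dyson index $\beta>0$. It would be interesting to show that a diverging number of such steps leads to $\Sine$ when there is no underlying group to integrate over.

\begin{thebibliography}{99}\small
\bibitem{AM} I.~L.~Aleiner and K.~A.~Matveev, Shifts of random energy levels by a local perturbation, Phys. Rev. Lett. 80 (1998).
\bibitem{BES} Z.~Bao, L.~Erd\H os and K.~Schnelli, Local law of addition of random matrices on optimal scale, Comm. Math. Phys. 349 (2017).
\bibitem{Biane} P.~Biane, Processes with free increments, Math. Z. 227 (1998).
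\bibitem{BGS} E.~Bogomolny, U.~Gerland and C.~Schmit, Singular statistics, Phys. Rev. E 63 (2001).
\bibitem{BEYY} P.~Bourgade, L.~Erd\H os, H.-T.~Yau and J.~Yin, Universality for a class of random band matrices, Adv. Theor. Math. Phys. 21 (2017).
\bibitem{BH} P.~Bourgade and J.~Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, Optimal local law and central limit theorem for $\beta$-ensembles, Comm. Math. Phys. 390 (2022).
\bibitem{CL} Z.~Che and B.~Landon, Local spectral statistics of the addition of random matrices, Probab. Theory Related Fields 175 (2019).
\bibitem{CES} G.~Cipolloni, L.~Erd\H os and D.~Schr\"oder, Eigenstate thermalization hypothesis for Wigner matrices, Comm. Math. Phys. 388 (2021).
\bibitem{CNV} T.~Claeys, T.~Neuschel and M.~Venker, Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices, Random Matrices Theory Appl. 8 (2019).
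\bibitem{CLeb} O.~Costin and J.~L.~Lebowitz, Gaussian fluctuation in random matrices, Phys. Rev. Lett. 75 (1995).
\bibitem{FZ} P.~J.~Forrester and J.~Zhang, Corank-1 projections and the randomised Horn problem, Tunisian J. Math. 3 (2021).
\bibitem{GP} V.~Gorin and L.~Petrov, Universality of local statistics for noncolliding random walks, Ann. Probab. 47 (2019).
\bibitem{GHW} A.~Guionnet, J.~Huang and X.~Wang, Bulk universality for polynomials of Wigner matrices, arXiv:2612.10014.
\bibitem{Horn} A.~Horn, Eigenvalues of sums of Hermitian matrices, Pacific J. Math. 12 (1962).
\bibitem{Joh} K.~Johansson, Determinantal processes with number variance saturation, Comm. Math. Phys. 252 (2004).
\bibitem{KT} A.~Knutson and T.~Tao, The honeycomb model of $\mathrm{GL}_n(\mathbb C)$ tensor products I, J. Amer. Math. Soc. 12 (1999).
\bibitem{LSY} B.~Landon, P.~Sosoe and H.-T.~Yau, Fixed energy universality of Dyson Brownian motion, Adv. Math. 346 (2019).
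\bibitem{Meckes} E.~S.~Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.
\bibitem{NV} J.~Najnudel and B.~Vir\'ag, The bead process for beta ensembles, Probab. Theory Related Fields 179 (2021).
\bibitem{PV} L.~Pastur and V.~Vasilchuk, On the law of addition of random matrices, Comm. Math. Phys. 214 (2000).
\bibitem{ZKF} J.~Zhang, M.~Kieburg and P.~J.~Forrester, Harmonic analysis for rank-1 randomised Horn problems, Lett. Math. Phys. 111 (2021).
\bibitem{Zuber} J.-B.~Zuber, Horn's problem and Harish-Chandra's integrals. Probability density functions, Ann. Inst. Henri Poincar\'e D 5 (2018).
\end{thebibliography}

\end{document}
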